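# The shortest regeneration blocks for linear reductions of low-rank autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regenerative bootstrap resamples i.i.d. blocks of a trajectory, so the mean block length decides how much data it needs. Bertail, Dudek and Łukasiewicz proposed to obtain such blocks for a low-rank VAR(1) process by reducing its dimension. We study the smallest mean length over all exact decompositions into i.i.d. blocks. Our model consists of $k$ independent Gaussian ARMA(1,1) series with common coefficients $\phi$ and $\theta$. It is a linear reduction of a VAR(1) process of rank at most $k$, and the case $k=1$ covers every scalar reduction of a nondegenerate Gaussian VAR(1) process of rank one. We determine the smallest mean length up to constants depending on $k$, with one restriction: when $\phi\theta\ge0$ and $|\theta|>|\phi|$, we need $1-|\theta|\le(1-|\phi|)^{1+\varepsilon}$, and the constants also depend on $\varepsilon$. A scalar moving average requires blocks of length $(1-|\theta|)^{-2/3}$, against $(1-|\phi|)^{-1/2}$ for an autoregression. In general, the answer takes four different forms, for $k=1$, $k=2$, $k=3$ and $k\ge4$. Two algorithms attain these orders when the parameters are known.

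*Keywords:* Regenerative block bootstrap, Dimensionality reduction, Nummelin splitting technique, Lower bounds, VAR process, Wiener sausage

## 1. Introduction and motivations

The regenerative block bootstrap of Bertail and Clémençon [4] cuts a Markov chain into independent blocks and resamples them. If the blocks have mean length $\ell$, a stationary sample of size $n$ contains $n/\ell$ cuts on average. When $n=o(\ell)$, it contains no cut with probability tending to one.

Bertail, Dudek and Łukasiewicz [5] consider a VAR(1) process whose coefficient matrix has small rank $k$. Their algorithm, the MARBB, splits a reduced chain of dimension $k$ and cuts the observations at the same times. The small set is tuned to produce as many blocks as possible. This raises the question of how many blocks any method could produce.

The reduced chain does not answer this question. The series on which a statistic is computed is usually another linear reduction of the process, and it is usually not Markov. Its blocks between the regeneration times of the reduced chain need not be independent (Proposition 2.2). We therefore minimize the mean block length over all ways of cutting this series into i.i.d. blocks. The cuts may depend on the whole trajectory, on hidden variables and on the true parameters.

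Regenerative representations of non-Markov processes were constructed by Lalley [10], Berbee [3], and Comets, Fernández and Ferrari [6]. These works prove existence and upper bounds under continuity conditions on the dependence. For Markov chains, Qin and Hobert [14] studied the limitations of one-step minorization in convergence analysis. The closest tool for lower bounds is the Gaussian saturation theorem of Nakamura and Tsuji [12], extended by Courtade and Wang [7]. It identifies the largest product measure lying below a Gaussian law, and hence bounds the probability of a single cut. To our knowledge, the optimal order for the models below has not been determined before, even for a moving average of order one.

Our main result is Theorem 3.1. It gives this order for isotropic Gaussian ARMA(1,1) reductions, outside a region where the two roots nearly cancel. The bound obtained from a single cut turns out not to be sharp in general. A cycle that occurs once can be repeated many times in a row, and this forces its sum to be compatible with the long-run variance of the series. When that variance is small, cuts can only occur at near returns of the partial sums. The recurrence properties of random walks in $\mathbb R^k$ then determine the block length.

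The lower bounds concern exact decompositions, which are the objects that approximate regenerative methods try to imitate. We do not treat the estimation of the parameters.

Section 2 gives the definitions and the model. Section 3 states the main theorem, three lower bounds and two algorithms. Section 4 explains how to choose the small set, and Section 5 lists open questions. The proofs are in the Appendix.

## 2. Regenerative sequences

Throughout, $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line. We write $x\asymp y$ when $cy\le x\le Cy$, and $x\wedge y=\min(x,y)$.

### 2.1. Regeneration schemes

Let $Z=(Z_t)_{t\in\mathbb Z}$ be a stationary ergodic sequence, and put $S_n=Z_1+\dots+Z_n$.

**Definition 2.1 (Regeneration scheme).** A *scheme* for $Z$ is a binary sequence $Y$, defined on an extension of the probability space, such that:

1. $(Z,Y)$ is stationary, and the set of *cuts* $\mathcal R=\{t:Y_t=1\}$ is almost surely nonempty;
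2. under $\mathbb P^0=\mathbb P(\cdot\mid Y_0=1)$, the blocks $(Z_{\tau_{j-1}+1},\dots,Z_{\tau_j})$, $j\in\mathbb Z$, are i.i.d., where $\dots<\tau_0=0<\tau_1<\dots$ are the cuts.

The mean block length is $\ell=\mathbf E^0\tau_1=1/\mathbb P(Y_0=1)$. We denote by $\ell^*$ its infimum over all schemes.

Put $u_n=\mathbb P^0(Y_n=1)$ and $U(x)=\sum_{0\le n<x}u_n$ for real $x>0$. We will use three elementary facts:
$$
\mathbb P^0\le \ell\,\mathbb P,\qquad \ell\ge x/U(x),\qquad U(2x)\le 2U(x). \tag{1}
$$
The second is Wald's identity for the first cut in $[x,\infty)$. The third follows by restarting at that cut.

**Remark 2.1.** Schemes can be obtained in two standard ways (see [16] for the background).

(a) Suppose that $(Z_t)_{t\ge1}$ is cut into an initial segment followed by i.i.d. blocks of finite mean length. The stationary version of this regenerative process is the Cesàro limit of its shifts. It is therefore a scheme for $Z$.

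(b) Suppose that $(Z,Y)$ is stationary, that $\mathbb P(Y_0=1)=\lambda>0$, and that $(Z_t,Y_t)_{t\le0}$ and $(Z_t,Y_t)_{t>0}$ are independent given $Y_0=1$. Then $\ell^*\le1/\lambda$. Indeed, the blocks form a stationary sequence under $\mathbb P^0$, so they are i.i.d. Conditioning on the invariant event $\{\mathcal R\ne\emptyset\}$ does not change the law of the ergodic sequence $Z$.

### 2.2. Linear reductions of a low-rank VAR(1) process

Let $\phi,\theta\in(-1,1)$, and let $(e_t)$ be i.i.d. $\mathcal N(0,I_k)$. We consider the stationary sequence
$$
Z_t=V_t-\theta V_{t-1},\qquad V_t=\phi V_{t-1}+e_t. \tag{2}
$$
Its coordinates are independent, with spectral density $f(\omega)=|1-\theta e^{i\omega}|^2/|1-\phi e^{i\omega}|^2$ with respect to $d\omega/2\pi$. We write $\ell^*(\phi,\theta)$ for its optimal block length. The two time scales of the model are
$$
a=\frac1{1-|\phi|},\qquad b=\frac1{1-|\theta|}.
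$$

Let $X_t=\mathbf FX_{t-1}+\epsilon_t$ be a stable Gaussian VAR(1) process of any dimension, with invertible innovation covariance and with $\mathbf F$ of rank one. Then $\mathbf F^2=\phi\mathbf F$ for $\phi=\operatorname{tr}\mathbf F$, so that
$$
X_t-\phi X_{t-1}=\epsilon_t+(\mathbf F-\phi I)\epsilon_{t-1}.
$$
A nonzero linear combination of the coordinates of $X$ has a positive spectral density. Up to a scale factor, it therefore has the law (2) with $k=1$.

Conversely, suppose that $\theta>\phi$, and put
$$
\sigma=\frac{1-\theta}{1-\phi},\qquad \gamma^2=\theta-\sigma^2\phi=\frac{(\theta-\phi)(1-\theta\phi)}{(1-\phi)^2}.
$$
A comparison of spectral densities shows that $Z$ can be realized as
$$
Z_t=\sigma\xi_t+\gamma(W_t-W_{t-1}),\qquad W_t=\phi W_{t-1}+\eta_t, \tag{3}
$$
where the $\xi_t$ and $\eta_t$ are independent $\mathcal N(0,I_k)$ vectors. The pair $X=(W,Z)$ is a VAR(1) process of rank $k$ with invertible innovation covariance. Its reduced chain in the sense of [5] is $W$, up to a linear change of coordinates. The long-run covariance of $Z$ is $\sigma^2I_k$.

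The case $\theta<\phi$ follows by alternating signs. This operation also gives
$$
\ell^*(-\phi,-\theta)\le2\ell^*(\phi,\theta). \tag{4}
$$
To see this, take $s_t=(-1)^ts_0$ with an independent uniform sign $s_0$, and apply Remark 2.1(b) to $(s_tZ_t,\,Y_t\mathbb I\{s_t=1\})$.

### 2.3. Splitting the reduced chain

Remark 3.1 of [5] asserts that the regeneration times of the reduced chain also cut the original process into i.i.d. blocks. This fails in general, even when all parameters are known. A similar dependence between adjacent blocks is known for minorizations in several steps [2].

**Proposition 2.2.** *Consider (3) with $k=1$ and $\theta>\phi$. Let $(\tau_j)$ be the regeneration times of $W$ obtained by exact Nummelin splitting on a one-step small set of positive stationary probability, and let $\ell_W$ be their mean spacing. Then adjacent block sums of $Z$ have covariance $-\gamma^2v$, where $v=\operatorname{Var}(W_{\tau_j})>0$. The regenerative variance estimator [5, (12)], computed from these blocks for the mean of $Z$, converges in probability to $\sigma^2+2\gamma^2v/\ell_W$. The true asymptotic variance is $\sigma^2$.*

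A scheme for $X$ is also a scheme for $Z$. All the lower bounds below therefore apply to any exact decomposition of the original process as well.

## 3. Main results and algorithms

### 3.1. The optimal block length

We define a function $\Psi$ by distinguishing three cases.

**Case (i):** $\phi\theta\ge0$ and $b\le a$ (a spectral peak). Put $\Psi=(a/b)^{k/2}$.

**Case (ii):** $\phi\theta<0$. Put $\Psi=\max\{(ab)^{1/2},(ab^2)^{1/3}\}$ if $k=1$, and $\Psi=(ab)^{k/2}$ if $k\ge2$.

**Case (iii):** $\phi\theta\ge0$ and $b>a$ (a spectral dip). With $r=b/a$, put
$$
\Psi=\begin{cases}
\max\{(ar)^{1/2},\ (ar^2)^{1/3}\}, & k=1,\\[2pt]
\max\{a\log(er),\ (ar^2)^{1/2}\}, & k=2,\\[2pt]
\max\{ar^{2/3},\ (ar^2)^{3/5},\ r^{3/2}\}, & k=3,\\[2pt]
\max\{ar^{k/2-1},\ r^{k/2}\}, & k\ge4.
\end{cases}
$$

**Theorem 3.1.** *Let $Z$ be the Gaussian sequence (2). There is a constant $C$, depending only on $k$, such that in cases (i) and (ii)*
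$$
C^{-1}\Psi\le\ell^*(\phi,\theta)\le C\Psi,
$$
*and in case (iii)*
$$
C^{-1-m}\,\Psi\le\ell^*(\phi,\theta)\le C\Psi,\qquad m=\frac{\log a}{\log(2r)}.
$$

In case (iii), the two bounds match up to a constant depending on $k$ and $\varepsilon$ as soon as $b\ge a^{1+\varepsilon}$. Since $\Psi\ge\sqrt{ar}$, they also give $\ell^*=\Psi^{1+o(1)}$ whenever $r\to\infty$, however slowly. Some loss near $r=1$ is unavoidable, because $Z$ is white noise when $\theta=\phi$.

**Corollary 3.2.**

1. *For an autoregression, $\ell^*(\phi,0)\asymp(1-|\phi|)^{-k/2}$.*
2. *For a moving average, $\ell^*(0,\theta)\asymp(1-|\theta|)^{-2/3}$ if $k=1$, and $\ell^*(0,\theta)\asymp(1-|\theta|)^{-k/2}$ if $k\ge2$.*
3. *For every $\varepsilon>0$ there is $r=r(k,\varepsilon)>1$ such that, for all $a\ge1$, with $\phi=1-1/a$ and $\theta=1-1/(ra)$,*
$$
\ell^*(\phi,\theta)\ge c\,a^{(k/2)\wedge1-\varepsilon},\qquad\text{whereas}\qquad \ell^*(\theta,\phi)\le Cr^{k/2}.
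$$

By the first statement, the best blocks for the reduced chain have length of order $a^{k/2}$. The best blocks for the observed series can be much shorter, as in case (i), or in case (iii) with $k\ge3$ and bounded $r$. They can also be much longer: for a moving average, the reduced chain is i.i.d.

In the third statement, the two spectral densities are reciprocal, and they stay bounded away from zero and infinity as $a\to\infty$. Only one of the two series has blocks of bounded mean length.

By (4), we may and will assume from now on that
$$
0\le\theta\le\phi\ \text{ in case (i)},\qquad \phi<0<\theta\ \text{ in case (ii)},\qquad 0\le\phi<\theta\ \text{ in case (iii)}.
$$
In cases (ii) and (iii), we put $r=1/\sigma>1$ and $A=ar^2$. This agrees with the previous definition of $r$ in case (iii), and gives $b\le r\le2b$ in case (ii).

### 3.2. Three lower bounds

The first bound is not restricted to the model (2). Its assumptions hold for every reduction of full row rank of a stable Gaussian VAR(1) process with invertible innovation covariance.

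**Theorem 3.3.** *Let $Z$ be a centred stationary ergodic Gaussian sequence in $\mathbb R^q$. Assume that $\operatorname{Cov}(S_n)/n$ converges to an invertible matrix $\Sigma$, and that the matrices $\Pi_n=\operatorname{Cov}(S_n\mid Z_t,\,t\le0)$ are invertible. Then every scheme satisfies*
$$
u_n\le\left(\frac{\det(n\Sigma)}{\det\Pi_n}\right)^{1/2},\qquad n\ge1.
$$

For a scalar moving average with $\theta>0$, this gives $u_n\le\sqrt n/b$. Hence $U(b^{2/3})\le2$, and (1) yields $\ell\ge b^{2/3}/2$.

The second bound compares the numbers of cuts at two time scales. Put
$$
\nu(n,w)=\begin{cases}\sqrt n,&k=1,\\ n/\log(2+n/w^2),&k=2,\\ nw^{k-2},&k\ge3.\end{cases}
$$

**Proposition 3.4.** *In case (iii), let $n,N$ be real numbers with $1\le n\le a$ and $n\le N\le2nr^2$, and put $w=\sqrt N/r$. Every scheme satisfies*
$$
U(N)\le C\,U(n)\Big\{1+\nu(n,w)\sum_{1\le d\le N/n}(dn\wedge a)^{-k/2}\Big\}.
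$$

The third bound uses the independence of the past and the future at a cut.

**Proposition 3.5.** *Consider the model (2), and put $\rho=|\phi-\theta|/(1-\phi\theta)$. Let $n$ be a positive integer such that either $n=1$, or $\phi\ge0$ and $n\le a$. Every scheme satisfies*
$$
\ell\ge c\,\frac n{U(n)}\Big(1-\rho+\frac{n-1}a\Big)^{-k/2}.
$$

The case $n=1$ is the single-cut bound, which can also be deduced from [7]. It is symmetric in $\phi$ and $\theta$, so it cannot distinguish a peak from a dip.

### 3.3. Two splitting algorithms

The first algorithm adapts the splitting of Nummelin [13] and of Athreya and Ney [1]. We minorize the joint law of the next $N$ observations and of the last hidden state. The noise $\xi$ then has $N$ steps in which to conceal the initial state.

**Lemma 3.6.** *In cases (ii) and (iii), let $N\le b$ be a positive integer and put $w=\sqrt N/r$. There are $\delta>0$, depending only on $k$, and a probability measure $\Phi$ such that, in the representation (3),*
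$$
\mathbb P\big((Z_1,\dots,Z_N,W_N)\in\cdot\mid W_0=v\big)\ge\delta\,\Phi\qquad\text{for all }|v|\le w.
$$

**Algorithm 3.1 (Splitting with a waiting period).**

1. Start from a stationary $W_0$. Run (3) until the first time $s\ge0$ at which $|W_s|\le w$.
2. With probability $\delta$, declare $s$ a cut and draw $(Z_{s+1},\dots,Z_{s+N},W_{s+N})$ from $\Phi$. Otherwise, draw it from the residual kernel.
3. Draw $W_{s+1},\dots,W_{s+N-1}$ from their conditional law under (3), given $W_s$ and this vector.
4. Run (3) until the first time $s'\ge s+N$ at which $|W_{s'}|\le w$. Return to step 2 with $s=s'$.

**Proposition 3.7.** *Under the assumptions of Lemma 3.6, Algorithm 3.1 gives a scheme with*
$$
\ell\le C\{N+(A/N)^{k/2}+R_N\},\qquad
R_N=\begin{cases}\sqrt{aN},&k=1,\\ a\log(er),&k=2,\\ a(A/N)^{k/2-1},&k\ge3.\end{cases}
$$

For a peak, we let the cuts come in dense clusters and use no waiting period. The second algorithm is an instance of the random-cluster coupling of Edwards and Sokal [8].

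**Algorithm 3.2 (Splitting by open intervals).** In case (i), put $\kappa=(\phi-\theta)(1-\phi\theta)/(1-\theta^2)$, and use the convention $0^0=1$.

1. For each finite interval $I\subset\mathbb Z$ with $|I|\ge2$, define
$$
H_I(Z)=\tfrac12\kappa(1-\theta)^2\theta^{|I|-2}\Big|\sum_{t\in I}Z_t\Big|^2.
$$
2. Given $Z$, declare the intervals open independently, with probabilities $1-e^{-H_I(Z)}$.
3. Declare $t$ a cut if no open interval contains both $t$ and $t+1$.

**Proposition 3.8.** *In case (i), Algorithm 3.2 gives a scheme with $\ell\le C(a/b)^{k/2}$.*

## 4. Choosing the small set

In Algorithm 3.1, the small set is the ball of radius $\sqrt N/r$. A larger $N$ makes this ball easier to reach, but lengthens the waiting period. The following choices of $N\in[1,b]$ balance the two effects. Rounding $N$ down changes only the constants.

- If $k=1$, take $N=\min(r,b,A^{1/3})$. Then $N\le A^{1/3}$ and $R_N\le\sqrt{ar}$. Since $b\ge r/2$, we also have $\sqrt{A/N}\le C\max(\sqrt{ar},A^{1/3})$.
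- In case (ii) with $k\ge2$, take $N=b$. Then $A/N\le4ab$, and all three terms are at most $C(ab)^{k/2}$.
- In case (iii) with $k=2$, take $N=\sqrt A\le b$. Then $A/N=N$.
- In case (iii) with $k=3$, take $N=b\wedge\Psi$. If $N=\Psi$, the inequalities $N\ge A^{3/5}$ and $N\ge ar^{2/3}$ give $(A/N)^{3/2}\le N$ and $R_N\le N$. If $N=b$, these two terms equal $r^{3/2}$ and $ar^{1/2}$.
- In case (iii) with $k\ge4$, take $N=b$. The three terms are $ar$, $r^{k/2}$ and $ar^{k/2-1}$.

In each case, Proposition 3.7 gives $\ell\le C\Psi$.

## 5. Future directions

Theorem 3.1 does not determine the order of $\ell^*$ in case (iii) when $r>1$ is fixed and $a\to\infty$. It places the lower and upper growth exponents between $(k/2)\wedge1-C/\log(2r)$ and $(k/2)\wedge1$. We do not know their exact values.

It would also be useful to treat matrix coefficients with several different time scales. Theorem 3.3 applies to them, but the isotropic case shows that it is not always sharp. Finally, we have not examined whether the two algorithms remain accurate with estimated parameters.

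## Appendix A. Proofs of the main results

We use two facts about a nondegenerate centred Gaussian vector with covariance $K$.

**(G1)** The determinant of $K$ is the product of the determinants of the successive conditional covariances. Conditioning on further jointly Gaussian variables can only decrease these covariances.

**(G2)** For a surjective linear map $L$, we have $x^\top K^{-1}x\ge(Lx)^\top(LKL^\top)^{-1}Lx$.

We also record two estimates. Since $\phi^{2l}\ge1/2$ for $l\le a/4$,
$$
\sum_{0\le l<n}\phi^{2l}\ge c\,(n\wedge a). \tag{A.1}
$$
In cases (ii) and (iii), we have $Z_t=\sigma e_t+(1-\sigma)(V_t-V_{t-1})$, and $Z$ and $e$ generate the same filtration. Hence
$$
\Pi_n=\sum_{0\le l<n}\big(\sigma+(1-\sigma)\phi^l\big)^2I_k\ \ge\ c\,(n\wedge a)\,I_k. \tag{A.2}
$$
For the inequality, keep the even values of $l$, for which $\sigma+(1-\sigma)\phi^l\ge\phi^l$. They account for at least half of the sum in (A.1).

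*Proof of Proposition 2.2.* The sum of $Z$ over the $j$-th complete block is
$$
\sigma\sum_{\tau_{j-1}<t\le\tau_j}\xi_t+\gamma(W_{\tau_j}-W_{\tau_{j-1}}).
$$
The variables $W_{\tau_j}$ are the last values of i.i.d. cycles of $W$. Their common law is the stationary law conditioned on the small set, so $0<v<\infty$. The sequence $\xi$ is independent of $W$ and of the cuts. The block sums are therefore centred and 1-dependent, with variance $\sigma^2\ell_W+2\gamma^2v$ and lag-one covariance $-\gamma^2v$.

By the law of large numbers, the sum of their squares, divided by the total length, tends to $\sigma^2+2\gamma^2v/\ell_W$. The empirical mean is $O_P(n^{-1/2})$, and the longest block has length $o_P(n)$. By the Cauchy–Schwarz inequality, centring by the empirical mean does not change the limit. ∎

*Proof of Theorem 3.3.* Fix $n$, and put $Q(B)=\mathbb P^0(Y_n=1,\,S_n\in B)$ and $\Xi_i=S_{in}-S_{(i-1)n}$. For a cube $B$ and an integer $M$, regeneration and (1) give
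$$
Q(B)^M\le\ell\,\mathbb P(\Xi_1\in B,\dots,\Xi_M\in B).
$$
We bound the density of $(\Xi_1,\dots,\Xi_M)$ on $B^M$. By (G1), its covariance has determinant at least $(\det\Pi_n)^M$. Apply (G2) to the sum of the $\Xi_i$, and note that the average of points of $B$ lies in $B$. This yields
$$
Q(B)^M\le\ell\,|B|^M\det(2\pi\Pi_n)^{-M/2}\sup_{x\in B}\exp\Big(-\tfrac12M^2x^\top\operatorname{Cov}(S_{nM})^{-1}x\Big).
$$
Take $M$-th roots and let $M\to\infty$:
$$
Q(B)\le|B|\det(2\pi\Pi_n)^{-1/2}\sup_{x\in B}\exp\big(-\tfrac12x^\top(n\Sigma)^{-1}x\big).
$$
Summing over a grid of cubes whose mesh tends to zero proves the result. ∎

*Proof of Proposition 3.4.* Replacing $n$ by $\lfloor n\rfloor$ changes the right-hand side by at most a constant factor. We may thus take $n$ to be an integer, with $w^2\le4n$.

*Step 1: the partial sums at the cuts.* Fix $h\in\mathbb R^k$ and $s>\sigma^2|h|^2/2$, and put $g=\mathbf E^0\exp(\langle h,S_{\tau_1}\rangle-s\tau_1)$. By (3), $\operatorname{Cov}(S_t)=(\sigma^2t+O(1))I_k$ as $t\to\infty$. Hence, by (1),
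$$
\sum_{j\ge1}g^j=\sum_{t\ge1}\mathbf E^0\big[e^{\langle h,S_t\rangle-st}Y_t\big]\le\ell\sum_{t\ge1}\mathbf E\,e^{\langle h,S_t\rangle-st}<\infty.
$$
So $g<1$. Letting $s$ decrease to $\sigma^2|h|^2/2$, we find that
$$
\exp\big(\langle h,S_{\tau_j}\rangle-\tfrac12\sigma^2|h|^2\tau_j\big),\qquad j\ge0,
$$
is a supermartingale under $\mathbb P^0$.

Recall that $w^2=\sigma^2N$. Apply the maximal inequality with $h$ equal to $\pm x/w$ times a coordinate vector. The probability that some coordinate of $S$ exceeds $xw$ in modulus at some cut in $[0,N)$ is then at most $2ke^{-x^2/2}$. Thus there is $C_1=C_1(k)$ such that the event
$$
G=\{|S_t|\le C_1w\text{ for all }t\in\mathcal R\cap[0,N)\}
$$
satisfies $\mathbb P^0(G^c)\le1/8$.

*Step 2: thinning.* Starting from $0$, repeatedly retain the first cut at distance at least $2n$ from the last retained cut. The retained set $\mathcal R'$ again cuts $(Z_t)_{t\ge1}$ into i.i.d. blocks under $\mathbb P^0$. Put $K=\#(\mathcal R'\cap[0,N))$ and $U'=\mathbf E^0K$.

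Every cut in $[0,N)$ lies in $[t,t+2n)$ for some $t\in\mathcal R'\cap[0,N)$. Hence $U(N)\le U'U(2n)\le2U'U(n)$. The renewal property gives $\mathbf E^0K^2\le2U'^2$, so $\mathbf E^0[K;G^c]\le U'/2$ by the Cauchy–Schwarz inequality. Define
$$
p=\mathbf E^0\#\{t\in\mathcal R'\cap(0,N):|S_t|\le C_1w\}.
$$
Then $p\ge U'/2-1$, and therefore
$$
U(N)\le4(1+p)\,U(n). \tag{A.3}
$$

*Step 3: counting chains.* By regeneration, $p^M$ is the expected number, under $\mathbb P^0$, of chains $0=t_0<t_1<\dots<t_M$ in $\mathcal R'$ such that
$$
t_i-t_{i-1}<N,\qquad |S_{t_i}-S_{t_{i-1}}|\le C_1w,\qquad 1\le i\le M.
$$
To such a chain we attach the indices $j_i=\lfloor t_i/n\rfloor$, and points $y_i\in w\mathbb Z^k$ nearest to $S_{t_i}$. The indices determine the chain, since $\mathcal R'$ is $2n$-separated. The integers $d_i=j_i-j_{i-1}-1$ lie in $[1,N/n]$, and there are at most $C^M$ possible sequences $(y_i)$. By (1),
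$$
p^M\le\ell\sum_{(d_i),(y_i)}\mathbb P\Big(\min_{0\le t<n}|S_{j_in+t}-y_i|\le\sqrt k\,w\ \text{ for }1\le i\le M\Big). \tag{A.4}
$$

Fix one term of this sum. Put $\zeta_i=(Z_{j_in+1},\dots,Z_{j_in+n-1})$, and consider the Gaussian vector $(S_{j_in},\zeta_i)_{1\le i\le M}$ in chronological order. Each $Z_t$ has conditional covariance at least $I_k$ given the earlier entries. By (A.2), the conditional covariance of $S_{j_in}$ is at least $c(d_in\wedge a)I_k$.

The density $f$ is a monotone function of $\cos\omega$, and in case (iii)
$$
\max f=\Big(\frac{1+\theta}{1+\phi}\Big)^2\le s_a^2,\qquad s_a=1+\frac1a.
$$
So the covariance of $(\zeta_i)_{i\le M}$ is at most $s_a^2$ times the identity. By (G1) and (G2), the density of the whole vector is at most
$$
\prod_{i=1}^MC\,(d_in\wedge a)^{-k/2}\,s_a^{k(n-1)}\,\varphi(\zeta_i),
$$
where $\varphi$ is the density of $n-1$ independent $\mathcal N(0,s_a^2I_k)$ vectors. Since $n\le a$, we have $s_a^{k(n-1)}\le e^k$.

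Given $\zeta_i$, the event in (A.4) restricts $S_{j_in}$ to a set of known volume. This is the volume of the union of the balls of radius $\sqrt k\,w$ centred at the partial sums of $\zeta_i$, including $0$. Under $\varphi$, these partial sums are values of a Brownian motion at times in $[0,4n]$.

The expected volume of the unit Wiener sausage up to time $t$ is, as $t\to\infty$, of order $\sqrt t$ for $k=1$, of order $t/\log t$ for $k=2$, and of order $t$ for $k\ge3$ (see [15, 9]; the first case is elementary). By scaling, and since $w^2\le4n$, the expected volume of our union is at most $C\nu(n,w)$. Integrating the density bound, we obtain
$$
p^M\le\ell\Big(C\,\nu(n,w)\sum_{1\le d\le N/n}(dn\wedge a)^{-k/2}\Big)^M.
$$
Take $M$-th roots, let $M\to\infty$, and use (A.3). ∎

*Proof of Proposition 3.5.* We have $V_t=\sum_{s\ge0}\theta^sZ_{t-s}$. Define the corresponding function of the future,
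$$
V_t^+=\sum_{s\ge0}\theta^sZ_{t+1+s}=-\theta V_t+(1-\theta^2)\sum_{s\ge1}\theta^{s-1}V_{t+s}.
$$
The processes $V$ and $V^+$ have the same spectral density, and hence the same law. Corresponding coordinates of $V_0$ and $V_0^+$ have correlation $(\phi-\theta)/(1-\phi\theta)$. Choose $\widetilde V=\pm V^+$ so that this correlation equals $\rho$, and put $D=V-\widetilde V$. Each coordinate of $V_0$ has variance between $a/2$ and $a$, so $\mathbf E|D_0|\le C\sqrt{a(1-\rho)}$.

*Step 1: localizing the cuts.* Under $\mathbb P^0$, the vectors $V_0$ and $\widetilde V_0$ are independent. Let $V'$ be a further independent copy of $V_0$ under this law. By symmetry, $|V'-\widetilde V_0|\le|D_0|$ with probability at least $1/2$, and on this event $|V_0-V'|\le2|D_0|$. Hence there is a deterministic $y$ such that
$$
\mathbb P^0(|V_0-y|\le2|D_0|)\ge1/2.
$$

Call a cut $t$ *good* if $|V_t-y|\le2|D_t|$ and the interval $(t-n,t+n)$ contains at most $8U(n)$ cuts. By Markov's inequality, $0$ is good with $\mathbb P^0$-probability at least $1/4$. The interval $[0,n)$ contains at most $8U(n)$ good cuts. If it contains one, then $|V_0-y|\le R$, where
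$$
R=\max_{0\le t<n}\big(|V_t-V_0|+2|D_t|\big).
$$
Taking the expected number of good cuts in $[0,n)$, we get
$$
\frac n{4\ell}\le8U(n)\,\mathbb P(|V_0-y|\le R). \tag{A.5}
$$

*Step 2: the size of $R$.* If $n>1$, then $1-\phi=1/a$ and
$$
V_t-V_0=\sum_{s=1}^te_s-\frac1a\sum_{s=0}^{t-1}V_s.
$$
Doob's inequality and $n\le a$ give $\mathbf E\max_{0\le t<n}|V_t-V_0|\le C\sqrt{n-1}$. The same bound holds for $\widetilde V$. Therefore, also when $n=1$,
$$
\mathbf ER\le C\sqrt{a(1-\rho)+n-1}. \tag{A.6}
$$

*Step 3: a ball with a random radius.* Write $R=\|\Xi\|$ for a seminorm of a centred Gaussian vector $\Xi$. Let $\Gamma=\sqrt{1-\phi^2}\,V_0$, which is standard normal in $\mathbb R^k$. Decompose $\Xi=\Xi'+L\Gamma$, with $\Xi'$ independent of $\Gamma$.

Jensen's inequality gives $\mathbf E\|\Xi'\|\le\mathbf ER$. Conditioning on the component of $\Gamma$ in a given direction likewise gives $\|Lx\|\le C|x|\,\mathbf ER$. By the equivalence of moments of Gaussian seminorms [11, Chapter 3], $\mathbf E\|\Xi'\|^k\le C(\mathbf ER)^k$. Splitting according to the events $\{j\le|\Gamma|<j+1\}$, we obtain
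$$
\mathbb P(|V_0-y|\le R)\le Ca^{-k/2}\sum_{j\ge0}e^{-j^2/2}\,\mathbf E\big(\|\Xi'\|+C(j+1)\mathbf ER\big)^k\le C\Big(\frac{\mathbf ER}{\sqrt a}\Big)^k.
$$
Together with (A.5) and (A.6), this proves the proposition. ∎

*Proof of Lemma 3.6.* Condition on $W_0=v$, and put $\psi_t=1-t/N$ for $0\le t\le N$. Define
$$
W'_t=W_t-\psi_tv,\qquad \eta'_t=\eta_t-(\psi_t-\phi\psi_{t-1})v,\qquad \xi'_t=\xi_t-\frac{\gamma r}Nv.
$$
The primed variables satisfy (3) with the same $Z_1,\dots,Z_N$, and we have $W'_0=0$ and $W'_N=W_N$. So $(Z_1,\dots,Z_N,W_N)$ is the image of $(\eta',\xi')$ under a map that does not depend on $v$.

The law of $(\eta',\xi')$ is $\mathcal N(h\otimes v,I)$ for a fixed $h\in\mathbb R^{2N}$. Since $\gamma^2\le2$, $1-\phi=r/b$ and $N\le b$,
$$
|h|^2\le\frac2N+2N(1-\phi)^2+\frac{\gamma^2r^2}N\le\frac{6r^2}N=\frac6{w^2}.
$$
The density of this law with respect to $\mathcal N(0,I)$ is $\exp(|h|\langle v,\Gamma\rangle-|h|^2|v|^2/2)$. Here $\Gamma$ is a linear function that does not depend on $v$ and is standard normal in $\mathbb R^k$ under $\mathcal N(0,I)$. For $|v|\le w$, the density is at least $\exp(-\sqrt6\,|\Gamma|-3)$. The lemma follows with $\delta=\mathbf E\exp(-\sqrt6\,|\Gamma|-3)$. ∎

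*Proof of Proposition 3.7.* The algorithm preserves the law of $(W,Z)$. After a cut at $s$, the later observations and cuts are generated from the vector drawn from $\Phi$ and from new randomness. They use neither the past nor the values filled in at step 3. The blocks of $Z$ are therefore i.i.d.

Call *trials* the times at which step 2 is performed. There are infinitely many, since $W$ is ergodic. Every visit of $W$ to the ball $B=\{|v|\le w\}$ lies in $[s,s+N)$ for some trial $s$. Given the past at a trial, before the coin is tossed, the expected number of these visits is at most
$$
g=\sup_v\sum_{0\le t<N}\mathbb P(W_t\in B\mid W_0=v).
$$
The expected number of cuts in $[0,n)$ is thus at least $\delta n\,\mathbb P(W_0\in B)/g$. By the elementary renewal theorem,
$$
\ell\le\frac g{\delta\,\mathbb P(W_0\in B)}<\infty,
$$
and Remark 2.1(a) provides a scheme.

We have $w^2\le b/r^2\le a$, so $\mathbb P(W_0\in B)\ge cw^ka^{-k/2}$. By (A.1),
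$$
g\le1+CNw^ka^{-k/2}+Cw^k\int_0^N(w^{-k}\wedge t^{-k/2})\,dt.
$$
The integral is at most $2\sqrt N$ for $k=1$, at most $1+2\log r$ for $k=2$, and at most $Cw^{2-k}$ for $k\ge3$. Since $a/w^2=A/N$, the bound follows. ∎

*Proof of Proposition 3.8.* The case $\phi=0$ is white noise, so let $\phi>0$. We check the conditions of Remark 2.1(b).

*Step 1: independence at a cut.* Let $J$ be the Toeplitz operator with symbol $1/f$. Its off-diagonal entries are $J_{st}=-\kappa\theta^{|s-t|-1}$. For $s<t$,
$$
\sum_{I\ni s,t}(1-\theta)^2\theta^{|I|-2}=\theta^{t-s-1}.
$$
Hence there is a number $\kappa'$ such that every finitely supported sequence $z$ satisfies
$$
-\tfrac12\sum_{s,t}J_{st}\langle z_s,z_t\rangle=-\kappa'\sum_t|z_t|^2+\sum_IH_I(z).
$$

Let $Z^{(L)}$ vanish outside $[-L,L]$. On this interval, let it have independent centred Gaussian coordinates, each with precision matrix $(J_{st})_{|s|,|t|\le L}$. Apply the algorithm to $Z^{(L)}$. The set $\mathcal O$ of open intervals is almost surely finite, and the joint density of $(Z^{(L)},\mathcal O)$ is proportional to
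$$
\prod_{|t|\le L}e^{-\kappa'|z_t|^2}\prod_{I\in\mathcal O}\big(e^{H_I(z)}-1\big).
$$
On $\{Y_0=1\}$, this factorizes between $(-\infty,0]$ and $[1,\infty)$. The required conditional independence therefore holds for $Z^{(L)}$.

The operator $J$ is bounded and bounded below. By a Neumann series, the covariances of $Z^{(L)}$ converge to those of $Z$. So the laws of $Z^{(L)}$ on finite windows converge in total variation. Moreover, the covariance of $Z^{(L)}$ is at most $(\max f)I$. The probability that a given site lies in an open interval longer than $l$ thus tends to zero as $l\to\infty$, uniformly in $L$, and likewise for $Z$. It follows that the joint laws of observations and cuts on finite windows converge in total variation. The factorization on $\{Y_0=1\}$ passes to the limit.

*Step 2: the probability of a cut.* We have $\mathbb P(Y_0=1)=\mathbf Ee^{-H}$, where $H=\sum_{I\ni0,1}H_I(Z)$. A comparison of spectral densities gives the representation
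$$
Z_t=\sqrt{\theta/\phi}\;\xi_t+\gamma'W_t,\qquad \gamma'^2=(1-\theta)^2-\frac\theta\phi(1-\phi)^2\in[0,b^{-2}],
$$
with $\xi$ and $W$ as in (3). Also $0\le\kappa=\phi\gamma'^2/(1-\theta^2)\le1/b$.

Let $G=\{|W_0|^2\le b\}$. Since $b\le a$, we have $\mathbb P(G)\ge c(b/a)^{k/2}$. Moreover, $\mathbf E(|W_t|^2\mid G)\le b+k|t|$ for all $t\in\mathbb Z$. There are $l-1$ intervals of length $l$ that contain $0$ and $1$. Therefore
$$
\mathbf E(H\mid G)\le\frac C{b^3}\sum_{l\ge2}\theta^{l-2}\,l\,\Big(l+\frac{l^2(b+l)}{b^2}\Big)\le C,
$$
where we used $\sum_{l\ge2}l^j\theta^{l-2}\le Cb^{j+1}$ for $j\le4$. Jensen's inequality gives $\mathbb P(Y_0=1)\ge e^{-C}\,\mathbb P(G)\ge c(b/a)^{k/2}$. ∎

*Proof of Theorem 3.1.* The upper bounds are given by Proposition 3.8 and Section 4. For the lower bounds, fix a scheme.

*Step 1: a single cut.* We have
$$
1-\rho=\frac{(1-\max(\phi,\theta))(1+\min(\phi,\theta))}{1-\phi\theta}.
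$$
This is at most $2b/a$ in case (i), at most $1/(ab)$ in case (ii), and at most $2/r$ in case (iii). Proposition 3.5 with $n=1$ gives, respectively,
$$
\ell\ge c(a/b)^{k/2},\qquad \ell\ge c(ab)^{k/2},\qquad \ell\ge c\,r^{k/2}. \tag{A.7}
$$
This settles case (i), and case (ii) for $k\ge2$.

*Step 2: the exponent $2/3$.* In cases (ii) and (iii), Theorem 3.3 and (A.2) give
$$
u_n\le Cr^{-k}\max(1,n/a)^{k/2},\qquad n\ge1. \tag{A.8}
$$
Suppose that $k=1$ and $r\ge a$. Then $N=A^{1/3}$ is at least $a$, and $U(N)\le1+CN^{3/2}A^{-1/2}\le C$. By (1), $\ell\ge cA^{1/3}$.

We have $A^{1/3}\ge\sqrt{ar}$ exactly when $r\ge a$. Together with (A.7), this settles case (ii). It also settles case (iii) when $k=1$ and $r\ge a$.

*Step 3: iteration up to the scale $a$.* From now on, we are in case (iii). Let $1\le n\le N\le a\wedge2rn$. Then $w^2=N/r^2\le2n/r$, and Proposition 3.4 gives
$$
U(N)\le C\sqrt{N/n}\;U(n)\ \ \text{if }k=1,\qquad U(N)\le C\,U(n)\ \ \text{if }k\ge2. \tag{A.9}
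$$
For $k=2$, we used that $(1+\log2r)/\log(2+r/2)$ is bounded. Starting from any point of $[1,a]$, at most $m+1$ such steps are needed to reach $a$.

Suppose that $k=1$ and $r<a$. By (A.8), $U(r)\le C$. Iterating (A.9) from $r$ gives $U(a)\le C^{1+m}\sqrt{a/r}$. Hence $\ell\ge a/U(a)\ge C^{-1-m}\sqrt{ar}$, which completes the case $k=1$.

For $k\ge2$, iterating from $U(1)=1$ gives
$$
U(a)\le C^{1+m}. \tag{A.10}
$$

*Step 4: the cases $k=2$ and $k=3$.* For $N=A^{k/(k+2)}$, the bound (A.8) yields
$$
U(N)\le U(a)+CN^{1+k/2}A^{-k/2}=U(a)+C.
$$
By (1) and (A.10), $\ell\ge C^{-1-m}A^{k/(k+2)}$.

Next we apply Proposition 3.4 with $n=a$. The sum over $d$ is at most $Na^{-1-k/2}$.

- For $k=2$, take $N=a\log(er)$. Then $a/w^2\ge r$, so $\nu(a,w)Na^{-2}\le\log(er)/\log(2+r)\le C$.
- For $k=3$, take $N=ar^{2/3}$. Then $w=a^{1/2}r^{-2/3}$, so $\nu(a,w)Na^{-5/2}=1$.

In both cases $U(N)\le CU(a)$, and hence $\ell\ge C^{-1-m}N$. With (A.7), all the terms of $\Psi$ are accounted for.

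*Step 5: the case $k\ge4$.* If $r>a$, then $\Psi=r^{k/2}$ and (A.7) suffices. Otherwise, apply Proposition 3.5 with $n=\lfloor a/r\rfloor$. We have $1-\rho+(n-1)/a\le3/r$ and $U(n)\le U(a)$. By (A.10),
$$
\ell\ge C^{-1-m}\,\frac ar\,r^{k/2}=C^{-1-m}\,\Psi.\qquad∎
$$

*Proof of Corollary 3.2.* The first statement is case (i) with $b=1$. The second is case (iii) with $a=1$, for which $m=0$; it is trivial when $\theta=0$.

For the third, note that in case (iii) we have $\Psi\ge a^{(k/2)\wedge1}$ and $C^m=a^{\log C/\log(2r)}$. Choose $r$ so that $\log C/\log(2r)\le\varepsilon$. After exchanging $\phi$ and $\theta$, the parameters fall in case (i), with $\Psi=r^{k/2}$. ∎

## References

[1] Athreya, K.B., Ney, P., 1978. A new approach to the limit theory of recurrent Markov chains. *Transactions of the American Mathematical Society* 245, 493–501.

[2] Bednorz, W., Łatuszyński, K., Latała, R., 2008. A regeneration proof of the central limit theorem for uniformly ergodic Markov chains. *Electronic Communications in Probability* 13, 85–98.

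[3] Berbee, H., 1987. Chains with infinite connections: uniqueness and Markov representation. *Probability Theory and Related Fields* 76, 243–253.

[4] Bertail, P., Clémençon, S., 2006. Regenerative block bootstrap for Markov chains. *Bernoulli* 12, 689–712.

[5] Bertail, P., Dudek, A.E., Łukasiewicz, K., 2026. Regenerative Bootstrap for Markov chains in high dimension. Preprint, hal-05556914v2.

[6] Comets, F., Fernández, R., Ferrari, P.A., 2002. Processes with long memory: regenerative construction and perfect simulation. *Annals of Applied Probability* 12, 921–943.

[7] Courtade, T.A., Wang, E., 2025. Generalized Blaschke–Santaló-type inequalities, without symmetry restrictions. arXiv:2509.08998.

[8] Edwards, R.G., Sokal, A.D., 1988. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D* 38, 2009–2012.

[9] Getoor, R.K., 1965. Some asymptotic formulas involving capacity. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 248–252.

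[10] Lalley, S.P., 1986. Regenerative representation for one-dimensional Gibbs states. *Annals of Probability* 14, 1262–1271.

[11] Ledoux, M., Talagrand, M., 1991. *Probability in Banach Spaces*. Springer, Berlin.

[12] Nakamura, S., Tsuji, H., 2024. A generalized Legendre duality and Gaussian saturation. arXiv preprint.

[13] Nummelin, E., 1978. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43, 309–318.

[14] Qin, Q., Hobert, J.P., 2021. On the limitations of single-step drift and minorization in Markov chain convergence analysis. *Annals of Applied Probability* 31, 1633–1659.

[15] Spitzer, F., 1964. Electrostatic capacity, heat flow, and Brownian motion. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 3, 110–121.

[16] Thorisson, H., 2000. *Coupling, Stationarity, and Regeneration*. Springer, New York.
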